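\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Approximate Tracking of Arbitrary Paths in $L^1$ for 3D Forced Viscous Burgers' Equation by Neumann Boundary Control: Global Stabilization and a Sharp Threshold for Polynomial Fluxes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boundary feedback laws for Burgers' equation are usually built around a steady state. We show that in three or more dimensions the target need not be a steady state, nor a solution of any kind. For a scalar viscous conservation law in dimension $d$, with a smooth force and a polynomial flux of degree $q\ge2$, a Neumann control on the whole boundary can keep the state arbitrarily close, uniformly in time, to every prescribed path in $C([0,T];L^1(\Omega))$ if and only if $(d-1)(q-1)\geq 2$. In the remaining cases, which include the 2D Burgers' equation, only solutions can be tracked. For the scalar Burgers' equation with $d\geq3$ and any profile in $L^1(\Omega)$, a cubic Neumann feedback law with a time-dependent reference makes the solution converge exponentially in $L^1$ to that profile from every bounded initial state. When $d=3$, no $L^p$ norm with $p>1$ can replace $L^1$. The tracking result also holds for entropy solutions of inviscid laws with a nondegenerate polynomial flux and $d\geq2$. No bound on the size of the controls is claimed.
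\end{abstract}

\section{Introduction}
Let $\Omega\subset\R^d$ be a bounded domain with smooth boundary. We study the following forced conservation law with Neumann control: find $u=u(x,t)$ such that
\begin{align}
&u_t-\nu\Delta u+\dv F(u)=f\qquad\text{in }\Omega\times(0,T),\label{e1}\\
&\frac{\partial u}{\partial n}=v_N\qquad\text{on }\partial\Omega\times(0,T),\label{e2}\\
&u(\cdot,0)=u_0\qquad\text{in }\Omega.\label{e3}
\end{align}
Here $\nu>0$, the force $f\in C^\infty(\overline\Omega)$ has any size, $v_N$ is the control, and $F:\R\to\R^d$ is a polynomial of degree $q\geq2$. The flux $F(u)=\frac12u^2\one$, with $\one=(1,\dots,1)$, gives the forced Burgers' equation
\begin{equation}\label{burg}
u_t-\nu\Delta u+u(\nabla u\cdot\one)=f.
\end{equation}
We also treat $\nu=0$. In that case, as in \cite{DP}, one seeks an entropy solution of \eqref{e1}, \eqref{e3} and regards its boundary values as the control.

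Cubic Neumann feedback laws that globally stabilize constant states were introduced in one dimension in \cite{K,BK} and carried over to two dimensions in \cite{KP1}; see \cite{SK} for recent fully discrete results. Kundu and Pani \cite{KP} asked which nonconstant states can be stabilized in this way, and they treated small steady states of \eqref{burg} with $d=2$. Local results near nonconstant steady states are given in \cite{TBR,Ak}.

The literature on global controllability contains strong obstructions. In one dimension, approximate controllability to arbitrary states by a localized control fails \cite{FI,Sh}, and two boundary controls do not give global null controllability in small time \cite{GI}. The positive small-time results \cite{Ch,Ma,CX} use an additional force acting in the whole interval. In two dimensions, Imanuvilov and Puel \cite{IP} proved global null controllability of the unforced equation under a geometric condition. In any dimension, Djurdjevac and Shirikyan \cite{DS} stabilized trajectories of viscous conservation laws by a localized force. For $\nu=0$, attainable states of convex laws in one dimension obey one-sided inequalities \cite{AM}. In several dimensions, Donadello and Perrollaz \cite{DP} obtained exact controllability to trajectories when the characteristic speeds of the data cross the domain in the given time.

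In the multidimensional results just listed, the target solves the equation. This seems unavoidable if the state is to \emph{remain} near the target, because the control does not appear in \eqref{e1}. For a linear equation it is indeed unavoidable, since limits of solutions are solutions. Tracking of the full state has been studied by Rissel and Tucsnak \cite{RT}, who exclude it for nontrivial linear systems and obtain it in a weak sense for a class of quadratic systems.

We show that for \eqref{e1} the target can be arbitrary. More precisely, we prove the following.
\begin{itemize}
\item If $\nu>0$ and $(d-1)(q-1)\ge2$, then smooth solutions of \eqref{e1} are dense in $C([0,T];L^1(\Omega))$. The same holds for entropy solutions if $\nu=0$, $d\geq2$ and $F$ is affine in no direction (Theorem \ref{track}). Global approximate controllability in $L^1$, in any time and to any target, is a special case.
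\item For \eqref{burg} with $d\geq3$, a feedback law of the form used in \cite{KP}, centred at a suitable time-dependent reference, drives all bounded initial states exponentially fast in $L^1$ to any given $u^*\in L^1(\Omega)$ (Theorem \ref{stab}).
\item If $\nu>0$ and $(d-1)(q-1)<2$, then only solutions can be tracked in $L^1$, and only steady states can be limits as $t\to\infty$. The same is true for the 3D Burgers' equation in $L^p$, $p>1$ (Theorem \ref{rigid}).
\end{itemize}
Thus, among nonlinear viscous laws with polynomial flux and $d\ge2$, the equation of \cite{KP} is the only exception, up to rotation, scaling and a constant drift. Throughout, the control acts on the whole boundary.

A formal computation explains the threshold. A thin beam parallel to $\one$, of mass $m$ per unit length, spreads like the heat kernel in the $d-1$ transverse variables. Its amplitude is about $mt^{-(d-1)/2}$. For a flux of degree $q$, the distance that its mass travels along the beam is therefore about
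\[
\int_{t_*}(mt^{-(d-1)/2})^{q-1}\,dt,
\]
where $\sqrt{t_*}$ is the initial width. This diverges as $t_*\to0$ exactly when $(d-1)(q-1)\geq2$. An arbitrarily small mass released outside $\Omega$ can then be deposited deep inside almost instantly. We prove that arrays of such beams reproduce any distributed force. Comparison with lower dimensional solutions, and the suggestion that unbounded data spread instantly in the direction of fastest transport, appear for the inviscid Cauchy problem in Serre and Silvestre \cite{SS}. Passing through large states in order to gain controllability is in the spirit of Coron's return method \cite{Co}.

Section 2 collects notation and facts on the Cauchy problem. Beams are constructed in Section 3 and assembled into the tracking theorem in Section 4. Section 5 deals with the feedback law, and Section 6 shows that the results are sharp.

\section{Notations and properties of the Cauchy problem}
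We write $\norm{\cdot}_p$ for the $L^p$ norm on the whole space and $\chi_E$ for the indicator function of $E$. The letters $c,C$ denote positive constants. We normalize $F(0)=0$ and extend $f$ to $C_c^\infty(\R^d)$. In Sections 2--4, one of the following assumptions is in force.

\medskip\noindent
Assumption {\bf(A1)}: $\nu>0$ and $(d-1)(q-1)\geq2$.\\
Assumption {\bf(A2)}: $\nu=0$, $d\geq2$, and $\deg(e\cdot F)\geq2$ for every $e\in\R^d\setminus\{0\}$.
\medskip

An example for {\bf(A2)} is $F(u)=(u^2/2,\dots,u^{d+1}/(d+1))$. When $\nu=0$, solutions are entropy solutions.

For $v\in L^\infty(\R^d)$, let $S_tv$ be the bounded solution of
\begin{equation}\label{free}
u_t-\nu\Delta u+\dv F(u)=0\quad\text{in }\R^d\times(0,\infty),\qquad u(0)=v.
\end{equation}
We use the following classical facts \cite{Kr,LSU}. The semigroup $S_t$ preserves order and constants, commutes with translations, and is continuous in time with values in $L^1_{\rm loc}$. If $v$ is also integrable, then $t\mapsto S_tv$ is continuous in $L^1$ and $\int S_tv=\int v$. Two bounded solutions $v_1,v_2$ with forces $f_1,f_2$ satisfy the {\bf Kato--Kruzhkov inequality}
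\begin{equation}\label{kato}
(\partial_t-\nu\Delta)(v_1-v_2)_++\dv\big[\chi_{\{v_1>v_2\}}(F(v_1)-F(v_2))\big]\leq(f_1-f_2)_+
\end{equation}
in the sense of distributions. On $\R^d$ it gives
\begin{equation}\label{contr}
\norm{v_1(t)-v_2(t)}_1\leq\norm{v_1(0)-v_2(0)}_1+\int_0^t\norm{f_1-f_2}_1\,ds .
\end{equation}

\begin{lemma}\label{weak}
Let $v_j\rightharpoonup v$ weakly-$*$ in $L^\infty(\R^d)$, with supports in a fixed bounded set. Then $S_tv_j\to S_tv$ in $L^1_{\rm loc}(\R^d)$ for every $t>0$.
\end{lemma}
\begin{proof}
The solutions are precompact in $L^1_{\rm loc}(\R^d\times(0,\infty))$. For $\nu>0$ this follows from parabolic regularity, and Duhamel's formula identifies any limit with $S_tv$.

Under {\bf(A2)}, the set $\{s:e_0+e\cdot F'(s)=0\}$ has measure zero whenever $(e_0,e)\neq0$. Under this condition, entropy solutions bounded in $L^1\cap L^\infty$ are locally precompact \cite{LPT}, and bounded entropy solutions on $\{t>0\}$ have a strong trace at $t=0$ \cite{Va}. A limit takes the datum $v$ in the sense of distributions, hence strongly. It equals $S_tv$ by Kruzhkov's theorem.

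In both cases, any subsequence has a further subsequence converging for almost every $t$. Testing \eqref{kato} with $\exp(-\sqrt{1+|x|^2})$ extends this to all $t>0$.
\end{proof}

\subsection{An estimate for the one-dimensional problem}
The next bound is of Bernstein type. We need its explicit dependence on the mass.

\begin{lemma}\label{bern}
Let $B$ be a real polynomial of degree $j\geq2$ with $B(0)=0$. There are $\Lambda_0\geq1$ and $c_1>0$, depending only on $B$, with the following property. Let $\nu\ge0$, and let $U$ solve $U_t+B(U)_z=\nu U_{zz}$ on $\R\times(0,\tau)$ with a bounded, compactly supported datum $U_0\geq0$ such that $\int U_0\leq m$. If $a\in C^1[0,\tau]$ satisfies $a\geq\Lambda_0$, $a(0)>\norm{U_0}_\infty$ and
\begin{equation}\label{ode}
a'\geq-c_1\Big(\frac{a^{j+1}}{m}+\frac{\nu a^3}{m^2}\Big),
\end{equation}
then $U(z,t)\leq2a(t)$.
\end{lemma}
\begin{proof}
By vanishing viscosity it suffices to treat $\nu>0$. Reflecting $z$ if necessary, we have $H(s):=sB'(s)-B(s)\geq cs^j$ for $s\geq\Lambda_0$, with $\Lambda_0$ large. Put
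\[
V=\int_{-\infty}^zU\,dz\in[0,m],\qquad \mathcal L=\partial_t+B'(U)\partial_z-\nu\partial_z^2,\qquad\omega(s)=\sqrt{1+s}.
\]
Then $\mathcal LU=0$, $\mathcal LV=H(U)$, and
\[
\mathcal L\big[a\,\omega(V/m)\big]=a'\omega+\frac{a\omega'H(U)}{m}-\frac{\nu a\omega''U^2}{m^2}.
\]
On $[0,1]$ we have $1\leq\omega\leq\sqrt2$, $\omega'\geq c$ and $-\omega''\geq c$. Hence, for small $c_1$, the right hand side is positive wherever $U\geq a$.

The function $\Theta=U-a\,\omega(V/m)$ is negative for small $t$, and for large $|z|$ uniformly in $t$. At a first zero of $\Theta$ we would have $\mathcal L\Theta\geq0$ and $U\geq a$, a contradiction. Thus $\Theta<0$.
\end{proof}

\section{Beam solutions}
Set $k=1$ if $q\geq3$ and $k=2$ if $q=2$. Under either assumption, $k\leq d-1$ and $k(q-1)\geq2$. (Under {\bf(A2)}, a component of $F$ orthogonal to its leading coefficient has degree between $2$ and $q-1$, so $q\ge3$.) Choose orthonormal coordinates
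\[
x=(y,z,\xi)\in\R\times\R^k\times\R^{d-1-k},\qquad F=(A,B,\tilde B),
\]
with the $y$-axis along the leading coefficient of $F$. Then $A$ has degree $q$ and a positive leading coefficient, while $B$ and $\tilde B$ have degree at most $q-1$. The variable $\xi$ may be absent.

In this section all solutions are independent of $\xi$, the symbol $\iint$ denotes integration in $(y,z)$, and $c,C$ depend only on $F$ and $\nu$.

\begin{lemma}\label{carrier}
There is $\Lambda_0\geq1$ such that, for each $m\in(0,1)$, there exist $\tau\leq Cm$, a continuous decreasing function $a$ on $[0,\tau]$ with $a(\tau)=\Lambda_0$ and $\int_0^\tau a^{q-1}dt\geq1/m$, and a solution $U=U(z,t)\geq0$ of the equation in \eqref{free} such that
\begin{equation}\label{U}
\int U\,dz=m,\qquad U\leq Ca,\qquad\int|z|\,U\,dz\leq Cm\,(m/a)^{1/k}\qquad\text{on }[0,\tau].
\end{equation}
\end{lemma}
\begin{proof}
First let $B(s)=s\,b_0$ be linear. Then $\nu>0$, and we take $\Lambda_0=1$, $\tau=m^{2/k}-t_*$,
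\[
U=\frac{m}{(4\pi\nu(t+t_*))^{k/2}}\exp\Big(-\frac{|z-tb_0|^2}{4\nu(t+t_*)}\Big),\qquad a=m(t+t_*)^{-k/2}.
\]
The bounds \eqref{U} are immediate. Since $k(q-1)\geq2$, the integral $\int_0^\tau a^{q-1}dt$ tends to infinity as $t_*\to0$.

Otherwise $k=1$ and $2\leq j=\deg B\leq q-1$. Let $a$ solve \eqref{ode} with equality, from $a(0)=a_0$ until the time $\tau$ at which $a=\Lambda_0$. Then $\tau\leq Cm$. Since $j+1\leq q$ and $3\leq q$,
\[
\int_0^\tau a^{q-1}dt\geq cm^2\int_{\Lambda_0}^{a_0}\frac{da}{a}\geq\frac1m
\]
for large $a_0$. Take $U_0=\frac{a_0}{2}\chi_{\{|z|<m/a_0\}}$. Lemma \ref{bern} gives $U\leq2a$. Finally, $\int|z|U_0\,dz=m^2/(2a_0)$ and
\[
\frac{d}{dt}\int|z|U\,dz\leq\int|B(U)|\,dz+2\nu\norm{U}_\infty\leq C(ma^{j-1}+\nu a)=\frac{C}{c_1}\frac{d}{dt}\Big(\frac{m^2}{a}\Big).\qedhere
\]
\end{proof}

We fix one such triple $(U,a,\tau)$ for each $m$. Splitting the integral at $|z|=\eta^{-1/3}(m/a)^{1/k}$, we obtain from \eqref{U}
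\begin{equation}\label{conc}
\int_{\{U<\eta a\}}U\,dz\leq C\eta^{1/3}m,\qquad0<\eta<1.
\end{equation}
For $0<R<1/m$ and an interval $I\subset\R$, define the time $t_R$ and the \emph{beam} $b_I^R$ by
\[
\int_{t_R}^\tau a^{q-1}dt=R,\qquad b_I^R(t)=S_{t-t_R}\big(U(t_R)\chi_I(y)\big),\quad t_R\leq t\leq\tau .
\]
By comparison, $0\leq b^R_I\leq U$.

If two solutions $v_1,v_2$ lie between $0$ and $U$, then $|A(v_1)-A(v_2)|\leq Ca^{q-1}|v_1-v_2|$. Let $\phi(y)>0$ satisfy $|\phi'|+|\phi''|\leq6\phi$. Testing \eqref{kato} with truncations of $\phi$ gives
\begin{equation}\label{wt}
\iint|v_1-v_2|(t)\,\phi\leq e^{CR}\iint|v_1-v_2|(t_R)\,\phi,\qquad t_R\leq t\leq\tau .
\end{equation}

The first property of beams is that one started in $\{y<0\}$ fills a given part of $\{y>0\}$, provided that it is started early enough.

\begin{lemma}\label{fill}
For every $\eps>0$ there is $X>0$ such that, for each $R>0$ and all sufficiently small $m$,
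\[
\iint\big(U-b^{R+X}_{(-\infty,0)}\big)(t_R)\,e^{-y}\leq\eps m .
\]
\end{lemma}
\begin{proof}
Let $b=b^{R+X}_{(-\infty,0)}$, $w=U-b\geq0$, and $E_i=m^{-1}\iint we^{-iy}$ for $i=1,2$. These quantities are finite by \eqref{wt}, and $E_i(t_{R+X})\leq1$. Since $U^q-b^q\geq U^{q-1}w$, we have $A(U)-A(b)\geq(cU^{q-1}-C)w$. The equation for $w$ therefore yields
\[
E_i'\leq CE_i-\frac cm\iint U^{q-1}we^{-iy}.
\]
In particular $E_1,E_2\leq C$. Using \eqref{conc} where $e^{-y}\leq\eta^{-1/6}$, and the bound on $E_2$ elsewhere, we find
\[
\frac1m\iint_{\{U<\eta a\}}we^{-y}\leq C\eta^{1/6}.
\]
Hence $E_1'\leq C-c(\eta a)^{q-1}(E_1-C\eta^{1/6})$, and so
\[
E_1(t_R)\leq C\eta^{1/6}+\exp(-c\eta^{q-1}X)+C\tau .
\]
Choose $\eta$ small, then $X$ large, and then $m$ small.
\end{proof}

Next we describe the mass left by the front and by the rear of a beam.

\begin{lemma}\label{prof}
For every $R>0$ there are a sequence $m\to0$ and integrable functions $\rho_R,\sigma_R:(0,\infty)\to[0,1]$ such that, weakly-$*$ in $L^\infty(0,\infty)$,
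\[
\frac1m\int b^R_{(-\infty,0)}(\tau)\,dz\rightharpoonup\rho_R,\qquad\frac1m\int b^R_{(0,\infty)}(\tau)\,dz\rightharpoonup1-\sigma_R .
\]
Moreover, $\int_0^\infty\rho_R\,dy\geq cR$ and $\int_0^\infty\sigma_R\,dy\geq cR$.
\end{lemma}
\begin{proof}
Let $w$ be either $b^R_{(-\infty,0)}$ or $U-b^R_{(0,\infty)}$, and put $\mu=m^{-1}\int w\,dz\in[0,1]$. Then $\mu(t_R)=\chi_{\{y<0\}}$. Comparing the beam with $0$ and with $U$ in \eqref{wt}, with $\phi=e^{\pm y}$, we obtain
\begin{equation}\label{tight}
\int|\mu-\chi_{\{y<0\}}|\,e^{|y|}\,dy\leq2e^{CR}.
\end{equation}
We have $\mu_t+J_y=\nu\mu_{yy}$, where $mJ$ equals $\int A(w)\,dz$ in the first case and $\int(A(U)-A(U-w))\,dz$ in the second. By \eqref{tight}, the function $mJ-\chi_{\{y<0\}}\int A(U)\,dz$ is integrable in $y$. Consequently
\[
\int_0^\infty\mu(\tau)\,dy\geq\int\big(\mu(\tau)-\chi_{\{y<0\}}\big)\,dy=\frac1m\int_{t_R}^\tau\!\int A(U)\,dz\,dt .
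\]
Now $A(U)\geq cU^q-CU$, and \eqref{conc} with a fixed small $\eta$ gives $\int U^qdz\geq cma^{q-1}$. Thus the right hand side is at least $cR-C\tau$. Extract weak-$*$ limits. By \eqref{tight}, the integrals over $(0,\infty)$ converge as well.
\end{proof}

Fix $L>0$, and let $\mathcal G$ be the following family of functions on $(0,L)$:
\begin{equation}\label{G}
1,\qquad\rho_R(\cdot+s),\qquad1-\sigma_R(\cdot+s)\qquad(R>0,\ s\geq0).
\end{equation}
Each $\gamma\in\mathcal G$ is a limit of $m^{-1}\int b_I^R(\tau)\,dz$, with $I=\R$, $I=(-\infty,-s)$ and $I=(-s,\infty)$, respectively. In each case, $I$ either contains $(0,L)$ or is disjoint from it. We do not need to know the shape of these profiles.

\begin{lemma}\label{dense}
The convex cone generated by $\mathcal G\cup\{-1\}$ is dense in $L^1(0,L)$.
\end{lemma}
\begin{proof}
If not, the Hahn--Banach theorem gives a nonzero $\psi\in L^\infty(0,L)$ with $\int\psi=0$ and $\int\psi\gamma\geq0$ for all $\gamma\in\mathcal G$. Put $\Psi_0=\psi$ and $\Psi_{i+1}(y)=\int_0^y\Psi_i$. Since some moment of $\psi$ is nonzero, there is $j\geq1$ such that
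\[
\Psi_1(L)=\dots=\Psi_j(L)=0,\qquad\Psi_{j+1}(L)\neq0 .
\]
Let $h_i(s)=\int_0^L\Psi_i(y)\rho_R(y+s)\,dy$. Integration by parts gives
\[
\int_s^\infty h_i=h_{i+1}(s)+\Psi_{i+1}(L)\int_{L+s}^\infty\rho_R .
\]
Since $h_0\geq0$ on $[0,\infty)$, it follows successively that $h_1,\dots,h_j\geq0$. Taking $i=j$ and $s=0$, we get
\[
\Psi_{j+1}(L)\int_L^\infty\rho_R\geq-\norm{\Psi_{j+1}}_{L^1(0,L)} .
\]
The integral is at least $cR-L$. Letting $R\to\infty$ yields $\Psi_{j+1}(L)\geq0$.

Because $\int\psi=0$, we also have $\int_0^L(-\psi)\,\sigma_R(\cdot+s)\geq0$ for all $s\geq0$. The same argument applied to $-\psi$ and $\sigma_R$ yields $\Psi_{j+1}(L)\leq0$, a contradiction.
\end{proof}

\section{Tracking results}
After a translation, choose $L$ so that $\overline\Omega\subset Q:=(0,L)\times(-L,L)^{d-1}$. We may change the state outside $Q$ at will, whereas changes inside $Q$ count as errors.

A \emph{chain} on $[t',t'']$ from $v'\in L^\infty(Q)$ to $v''\in L^\infty(Q)$ is a bounded function $v$ on $\R^d\times[t',t'']$ which, on each interval of a finite partition, solves
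\[
v_t-\nu\Delta v+\dv F(v)=\tilde f\quad\text{in }\R^d
\]
with a smooth, compactly supported force $\tilde f$. Its \emph{defect} is
\[
\int_{t'}^{t''}\|\tilde f-f\|_1\,dt+\sum_t\norm{v(t+)-v(t-)}_{L^1(Q)},
\]
where the sum runs over the partition points, $v(t'-)=v'$ and $v(t''+)=v''$. The defect is subadditive under concatenation.

\begin{lemma}\label{exact}
For a chain $v$ on $[0,T]$ from $v'$ with defect $\delta$, there is a bounded solution $u\in C([0,T];L^1(Q))$ of equation \eqref{e1} in $Q\times(0,T)$ such that $u(0)=v'$ and $\sup_t\norm{u(t)-v(t)}_{L^1(Q)}\leq\delta$.
\end{lemma}
\begin{proof}
Start from $v'$ in $Q$ and from $v(0+)$ outside $Q$. Solve the Cauchy problem with force $f$ between partition points, and at each such point add $\chi_{\R^d\setminus Q}\,(v(t+)-v(t-))$. The estimate follows from \eqref{contr}. Since $u$ has no jump in $L^1(Q)$, it solves the equation in $Q$ across the partition points.
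\end{proof}

The next lemma is the main step. It superposes many beams on a given state. As in \cite{CT}, an $L^1$ estimate is drawn from order preservation and conservation of mass.

\begin{lemma}\label{imp}
Let $0\leq v_0\in L^\infty(Q)$, $\gamma\in\mathcal G$, $\lambda>0$, and let $D\subset(-L,L)^{d-1}$ be an open box. For every $\eps>0$ there is a chain from $v_0$ to $v_0+\lambda\gamma(y)\chi_D(z,\xi)$, with duration and defect at most $\eps$, along which
\[
\norm{v(t)-v_0}_{L^1(Q)}\leq\lambda L|D|+\eps .
\]
\end{lemma}
\begin{proof}
It suffices to obtain these bounds with $C\eps$ in place of $\eps<1/2$, where $C$ may depend on $v_0,\lambda,D,L,f$, but not on $\eps$. Extend $v_0$ by zero and write $D=D_1\times D_2$ according to the variables $z,\xi$. Let $R$, $I$ and the sequence $m\to0$ be associated with $\gamma$ as in \eqref{G}. We choose parameters $X,Y,Y',\Lambda,\delta$ in this order, and take $m$ small last. All pieces of the chain have $\tilde f=0$.

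\emph{Step 1: one beam of finite mass.} Take $X$ from Lemma \ref{fill}, and for $Y>L$ set
\[
b=b^R_{I\cap(-Y,Y)}\quad\text{on }[t_R,\tau].
\]
If $I\supset(0,L)$, precede this by a first stage, $b=b^{R+X}_{(-Y,0)}$ on $[t_{R+X},t_R)$. In both cases $b$ vanishes in $\{0<y<L\}$ at its initial time. By Lemma \ref{fill} and \eqref{wt} with $\phi=1/\cosh y$, we can fix $Y$ so large that
\begin{equation}\label{s1}
\iint_{\{0<y<L\}}|b(t_R+)-b(t_R-)|\leq C\eps m,\qquad\sup_{t\geq t_R}\iint_{\{0<y<L\}}|b-b_I^R|\leq\eps m .
\end{equation}
The first inequality concerns only the case with two stages.

By \eqref{wt} with $\phi=\cosh y$, there is $Y'$ such that $\iint_{\{|y|>Y'\}}b\leq\eps m$ at all times. For $\Lambda>\Lambda_0$, define $\hat t$ by $a(\hat t)=\Lambda$. Since $R\leq\tau a(t_R)^{q-1}$, we have $t_R<\hat t<\tau$ for small $m$. Put $\ell=(m/\lambda)^{1/k}$. By \eqref{U}, for $t\leq\hat t$,
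\begin{equation}\label{s2}
\iint_{\{|z|>\eps\ell\}}b\leq\eps m+\frac{CY'}{\eps}\Big(\frac\lambda\Lambda\Big)^{1/k}m\leq2\eps m,
\end{equation}
once $\Lambda$ is fixed large enough. We stop the beam at time $\hat t$.

\emph{Step 2: localization in $\xi$.} Let $t$ belong to a stage that begins at time $t'$. We claim that, uniformly in $t$,
\begin{equation}\label{s3}
\norm{S_{t-t'}\big(b(t')\chi_{D_2}\big)-b(t)\chi_{D_2}}_1=o(m)\qquad\text{as }m\to0 .
\end{equation}
There is nothing to prove if $\xi$ is absent. Otherwise let $\tilde b=S_{t-t'}(b(t')\chi_{D_2})$. Then $0\leq\tilde b\leq b(t)$, and $\tilde b$ has the same integral as $b(t)\chi_{D_2}$. Hence the norm in \eqref{s3} equals $2\int_{\{\xi\notin D_2\}}\tilde b$.

The part of this integral within distance $\theta<1$ of $D_2$ is at most $C\theta Ym$. For the rest, test the equation with a smooth function of $\xi$, with values in $[0,1]$, that vanishes on $D_2$ and equals $1$ at distance at least $\theta$ from $D_2$. Since $|\tilde B(\tilde b)|+\tilde b\leq Ca^{q-2}\tilde b$, the rest is at most
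\[
C_\theta Ym\int_{t'}^\tau a^{q-2}dt\leq C_\theta Ym\,(R+X)^{\frac{q-2}{q-1}}\tau^{\frac1{q-1}}=o(m).
\]
As $\theta$ is arbitrary, \eqref{s3} follows.

\emph{Step 3: superposition.} Let $z_1,\dots,z_N$ be the points of $\ell\mathbb Z^k\cap D_1$, so that $Nm\to\lambda|D_1|$. Define
\[
b_i=b(y,z-z_i,t)\chi_{D_2}(\xi),\qquad\Sigma=v_0+\sum_ib_i,\qquad\Sigma^*=\max\{v_0,b_1,\dots,b_N\}.
\]
The tubes $\{|z-z_i|\leq\eps\ell\}$ are disjoint, and their union meets $Q$ in a set of measure at most $C\eps$. We use $\Sigma^*\geq b_i$ in the $i$th tube and $\Sigma^*\geq v_0$ outside the tubes. With \eqref{s2}, this gives
\begin{equation}\label{s4}
\int(\Sigma-\Sigma^*)\,dx\leq C\eps\qquad\text{for }t\leq\hat t .
\end{equation}

On a stage beginning at $t'$, define the chain by $v(t)=S_{t-t'}\Sigma(t')$. By comparison, $v(t)\geq S_{t-t'}v_0$ and $v(t)\geq S_{t-t'}b_i(t')$ for each $i$. Therefore
\[
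(\Sigma-v)_+\leq(\Sigma-\Sigma^*)+|S_{t-t'}v_0-v_0|+\sum_i|S_{t-t'}b_i(t')-b_i(t)| .
\]
The functions $v(t)$ and $\Sigma(t)$ have the same integral. Thus \eqref{s3}, \eqref{s4} and $\tau\to0$ show that, for small $m$,
\begin{equation}\label{s5}
\norm{v(t)-\Sigma(t)}_1=2\int(\Sigma-v)_+\,dx\leq C\eps .
\end{equation}
Initially $v=v_0$ in $Q$. If there are two stages, the jump at $t_R$ has norm at most $C\eps$ in $L^1(Q)$, by \eqref{s1} and \eqref{s5}. Also, since $b\leq U$,
\begin{equation}\label{s6}
\norm{\Sigma(t)-v_0}_{L^1(Q)}\leq NmL|D_2|\leq\lambda L|D|+\eps .
\end{equation}

\emph{Step 4: relaxation.} At time $\hat t$, jump to
\[
w_m=v_0+\chi_Q\max_ib_i(\hat t).
\]
Since $\Sigma^*\leq w_m\leq\Sigma$ in $Q$, this adds at most $C\eps$ to the defect. The functions $w_m$ are bounded by $\norm{v_0}_\infty+C\Lambda$, so a subsequence converges weakly-$*$ to some $w$.

To locate $w$, note that on $[\hat t,\tau]$ the density $m^{-1}\int b_I^R\,dz$ lies in $[0,1]$ and has a convective flux bounded by $C\Lambda^{q-1}$. Since $\tau\to0$, its values at $\hat t$ and at $\tau$ have the same limit $\gamma$ in $\mathcal D'(0,L)$. The last bound in \eqref{U} and the convergence of Riemann sums then give
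\[
\sum_ib_I^R(y,z-z_i,\hat t)\chi_{D_2}(\xi)\to\lambda\gamma\chi_D\quad\text{in }\mathcal D'(Q).
\]
By \eqref{s1}, \eqref{s4} and lower semicontinuity of the norm, $\norm{w-v_0-\lambda\gamma\chi_D}_{L^1(Q)}\leq C\eps$.

Choose $\delta\in(0,\eps]$ such that $\norm{S_tw-w}_1+\norm{S_tv_0-v_0}_1\leq\eps$ for $t\leq\delta$. End the chain with $v(\hat t+t)=S_tw_m$ for $0\leq t\leq\delta$. On this piece, \eqref{contr} and \eqref{s6} give $\norm{v-v_0}_1\leq\lambda L|D|+2\eps$. By Lemma \ref{weak}, for small $m$,
\[
\norm{S_\delta w_m-v_0-\lambda\gamma\chi_D}_{L^1(Q)}\leq C\eps .
\]
Finally, the duration is at most $\tau+\delta$, and the omitted force contributes at most $(\tau+\delta)\norm f_1$ to the defect.
\end{proof}

\begin{theorem}\label{track}
Assume {\bf(A1)} and $u_0\in C^\infty(\overline\Omega)$, or {\bf(A2)} and $u_0\in L^\infty(\Omega)$. For every $T>0$, $g\in C([0,T];L^1(\Omega))$ and $\eps>0$, there is a solution $u$ of \eqref{e1}, \eqref{e3} such that
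\[
\sup_{0\leq t\leq T}\norm{u(t)-g(t)}_{L^1(\Omega)}\leq\norm{u_0-g(0)}_{L^1(\Omega)}+\eps .
\]
Under {\bf(A1)}, $u\in C^\infty(\overline\Omega\times[0,T])$, so $u$ is generated by the smooth control $v_N=\partial u/\partial n$. Under {\bf(A2)}, $u$ is a bounded entropy solution in $C([0,T];L^1(\Omega))$.
\end{theorem}
\begin{proof}
It suffices to obtain the estimate with a fixed multiple of $\eps$. By density we may assume that $g$ is smooth and compactly supported in $\R^d\times[0,T]$. Extend $u_0$ to a bounded function on $Q$, smooth under {\bf(A1)}, with $\norm{u_0-g(0)}_{L^1(Q\setminus\Omega)}\leq\eps$. Let $K=\norm g_\infty+1$.

The function $u+K$ satisfies an equation with flux $F(\cdot-K)-F(-K)$, which has the same leading coefficient and obeys the same assumption. Let $\mathcal G$ be the family \eqref{G} for this flux. Lemma \ref{imp} allows us to add $\lambda\gamma\chi_D$, with $\gamma\in\mathcal G$, to any state that is at least $-K$.

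Similarly, $K-u$ has flux $F(K)-F(K-\cdot)$ and force $-f$. Its leading coefficient points along the positive $y$-axis, after the reflection $y\mapsto L-y$ if $q$ is even. Lemma \ref{imp} with $\gamma=1$ allows us to add $-\lambda\chi_D$ to any state that is at most $K$.

Let $\mathcal C$ be the set of finite sums of these increments. By Lemma \ref{dense}, $\mathcal C$ is dense in $L^1(Q)$. Adding the summands one at a time gives the following statement for each $h\in\mathcal C$ and all sufficiently small $\kappa>0$. Every $v_0$ with $|v_0|\leq K-1$ is joined to $v_0+\kappa h$ by chains of arbitrarily small duration and defect, which stay within $C_h\kappa$ of $v_0$ in $L^1(Q)$.

Consider the residual
\[
r=g_t-\nu\Delta g+\dv F(g)-f .
\]
Choose a step function $h:[0,T]\to\mathcal C$ on a uniform partition with $\int_0^T\norm{r-h}_{L^1(Q)}dt\leq\eps$. Refine the partition to a uniform one of small mesh $\kappa$. On each cell $[t',t'']$, first go from $g(t')$ to $g(t')+\kappa h$ with duration and defect at most $\kappa^2$. On the rest of the cell put
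\[
v(t)=g(t)+\int_t^{t''}r(s)\,ds .
\]
This function ends at $g(t'')$. It solves the equation with a force $\tilde f$ such that $\|\tilde f-f\|_1\leq C\kappa$. The jump between the two parts of the cell is at most $\int_{t'}^{t''}\norm{r-h}_{L^1(Q)}dt+C\kappa^2$.

Altogether we have a chain from $u_0$ that stays within $C\kappa$ of $g$ in $L^1(Q)$ and has defect at most
\[
\norm{u_0-g(0)}_{L^1(\Omega)}+2\eps+C\kappa ,
\]
where $C$ is independent of $\kappa$. Take $\kappa$ small and apply Lemma \ref{exact}. If $\nu>0$, the resulting bounded solution is smooth in $Q\times[0,T]$ by interior parabolic regularity \cite{LSU}. Its restriction to $\overline\Omega$ has the required properties.
\end{proof}

\begin{remark}
Taking $g(t)=(1-t/T)u_0+(t/T)u_1$ gives $\norm{u(T)-u_1}_{L^1(\Omega)}\leq\eps$ for any $u_1\in L^1(\Omega)$ and any $T>0$. During the transfer, $\norm{u(t)}_{L^1(\Omega)}$ exceeds the larger of the norms of $u_0$ and $u_1$ by at most $\eps$, however small $T$ is.
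\end{remark}

\section{Stabilization results}
We now consider \eqref{burg} with $d\geq3$ and $\nu>0$. Given a smooth solution $\bar u$ and a constant $c_0>0$, put $w=u-\bar u$ and define the feedback law
\begin{equation}\label{fb}
v_N=\frac{\partial\bar u}{\partial n}-\frac1\nu\,G\,w,\qquad G=\sqrt{d/3}\,\Big(c_0+\nu+2|\bar u|+\frac{2}{9c_0}w^2\Big).
\end{equation}
For $d=3$ the gain $G$ is that of \cite{KP}, with $\bar u$ in place of the steady state. At each boundary point the law uses only the value of $u$ at that point. The closed loop system has the weak formulation
\begin{equation}\label{cl}
(w_t,\varphi)+\nu(\nabla w,\nabla\varphi)+\big(\one\cdot\nabla(\bar uw+\tfrac12w^2),\varphi\big)+\int_{\partial\Omega}Gw\varphi\,d\Gamma=0\qquad\forall\,\varphi\in H^1(\Omega).
\end{equation}
Set
\begin{equation}\label{rate}
\beta=\min\Big\{1,\frac{\pi}{2\operatorname{diam}\Omega}\Big\},\qquad\alpha=\nu\beta^2 .
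\end{equation}
The references that we need are very large in $L^\infty$, so the decay rate must not depend on them.

\begin{lemma}\label{decay}
Let $\bar u\in C^\infty(\overline\Omega\times[0,\infty))$ and $w(0)\in L^\infty(\Omega)$. Then \eqref{cl} has a unique solution that belongs to $L^\infty(\Omega\times(0,T))\cap L^2(0,T;H^1(\Omega))$ for every $T$. It satisfies
\[
\norm{w(t)}_{L^1(\Omega)}\leq\sqrt2\,e^{-\alpha t}\norm{w(0)}_{L^1(\Omega)} .
\]
\end{lemma}
\begin{proof}
Fix $T$ and let $M=\norm{w(0)}_{L^\infty(\Omega)}\exp(T\sup_{\Omega\times(0,T)}|\one\cdot\nabla\bar u|)$. Truncate $w$ at $\pm M$ in $G$ and in the first factor of $w(\one\cdot\nabla w)$. The Galerkin method gives a solution of the truncated problem. Since $G\geq0$, the weak maximum principle gives $|w|\leq M$, so the truncation is inactive. Uniqueness of bounded solutions follows from the energy estimate for a difference, the trace inequality and Gr\"onwall's lemma.

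Choose a unit vector $e\perp\one$ and $s_0\in\R$ with $|e\cdot x-s_0|\leq\frac12\operatorname{diam}\Omega$ on $\Omega$. Let $\phi(x)=\cos(\beta(e\cdot x-s_0))$. On $\overline\Omega$,
\[
2^{-1/2}\leq\phi\leq1,\qquad|\nabla\phi|\leq\phi,\qquad\one\cdot\nabla\phi=0,\qquad\nu\Delta\phi=-\alpha\phi .
\]
Test \eqref{cl} with $\phi\,w/\sqrt{w^2+\delta^2}$, let $\delta\to0$, and integrate by parts. This gives, in the sense of distributions in time,
\[
\frac{d}{dt}\int_\Omega|w|\phi\,dx+\alpha\int_\Omega|w|\phi\,dx\leq-\int_{\partial\Omega}|w|\Big(G\phi+\nu\frac{\partial\phi}{\partial n}+\big(\bar u+\tfrac w2\big)(\one\cdot n)\phi\Big)d\Gamma .
\]
Since $c_0+\frac2{9c_0}w^2\geq\frac{2\sqrt2}{3}|w|\geq\frac{\sqrt3}{2}|w|$, we have $G\geq\nu+\sqrt d\,(|\bar u|+|w|/2)$. Hence the right hand side is nonpositive, and the estimate follows.
\end{proof}

\begin{theorem}\label{stab}
Let $d\geq3$, $\nu>0$, $\eps>0$ and $g\in C([0,\infty);L^1(\Omega))$; in particular, $g$ may be any fixed profile $u^*\in L^1(\Omega)$. There is a smooth solution $\bar u$ of \eqref{burg} such that, for every $u_0\in L^\infty(\Omega)$, the solution of \eqref{burg}, \eqref{e2}, \eqref{e3} with the feedback law \eqref{fb} satisfies
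\[
\norm{u(t)-g(t)}_{L^1(\Omega)}\leq e^{-\alpha t}\Big(\sqrt2\,\norm{u_0-g(0)}_{L^1(\Omega)}+\eps\Big),\qquad t\geq0,
\]
with $\alpha$ given by \eqref{rate}.
\end{theorem}
\begin{proof}
Let $\eps_j=\frac\eps6e^{-\alpha(j+1)}$, and choose $\bar u(0)\in C^\infty(\overline\Omega)$ within $\eps_0$ of $g(0)$ in $L^1(\Omega)$. Suppose that $\bar u(j)$ is smooth and lies within $\eps_j$ of $g(j)$. By Theorem \ref{track}, we can continue $\bar u$ to $[j,j+1]$ within $\eps_{j+1}$ of the path
\[
g(t)+(j+1-t)\big(\bar u(j)-g(j)\big).
\]
Then $\bar u(j+1)$ lies within $\eps_{j+1}$ of $g(j+1)$, and on $[j,j+1]$ we have
\[
\norm{\bar u(t)-g(t)}_{L^1(\Omega)}\leq2\eps_j\leq\tfrac\eps3e^{-\alpha t}.
\]
The pieces join smoothly, because the equation determines all time derivatives at $t=j$ from $\bar u(j)$. Lemma \ref{decay} and the triangle inequality finish the proof.
\end{proof}

\begin{remark}
The term $\eps$ cannot be dropped when $u^*$ is not a steady state, since a solution that starts at $u^*$ must leave it. The reference $\bar u$ depends on $g$, $f$ and $\eps$, but not on $u_0$.
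\end{remark}

\section{Sharpness results}
In this section we make the following assumption instead.

\medskip\noindent
Assumption {\bf(A3)}: $\nu>0$, $1\leq p<\infty$, and either $d=1$, or $q=2$ and $p>(d-1)/2$.
\medskip

For $p=1$, this says exactly that $\nu>0$ and $(d-1)(q-1)<2$. It also covers $d=3$, $q=2$, $p>1$. Constants may now depend on $F,\nu,d,p,\norm f_\infty$ and on a number $\mu>0$.

\begin{lemma}\label{smooth}
Under {\bf(A3)} there is $\theta\in(0,1/(q-1))$ with the following property. Let $\mathcal B$ be a ball of radius at most $1$. Let $V$ solve the Cauchy problem with force $\norm f_\infty\chi_{\mathcal B}$ and a bounded datum $v\geq0$ supported in $\mathcal B$, with $\norm v_p\leq\mu$. Then
\[
\int\big(V(s)-Cs^{-\theta}\big)_+dx\leq Cs^d,\qquad0<s\leq1 .
\]
\end{lemma}
\begin{proof}
Let $d=1$. Apply Lemma \ref{bern} with $B=F$, $m=2\mu$ and $a=\Lambda_0+(m/(c_1q(t+t_*)))^{1/q}$, where $t_*$ is small. This gives $S_sv\leq Cs^{-1/q}$. Since $\norm{V(s)-S_sv}_1\leq Cs$ by \eqref{contr}, we may take $\theta=1/q$.

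Let $q=2$. We use an argument from \cite{EVZ}. After a rotation and the removal of a constant drift, the free equation reads $u_t+c_2uu_y=\nu\Delta u$ with $c_2>0$. For $u=S_tv$, the maximum principle gives Oleinik's inequality $u_y\leq1/(c_2t)$. Hence
\[
\int u^p\,dy\geq ct\,\sup_yu^{p+1}.
\]
The left hand side is a subsolution of the heat equation in the other $d-1$ variables, so it is at most $C\mu^pt^{-(d-1)/2}$. Thus $S_tv\leq Ct^{-\theta}$ with $\theta=\frac{d+1}{2(p+1)}<1$. The function $S_tv$, translated by $\frac12c_2\norm f_\infty t^2$ in $y$ and increased by $\norm f_\infty t$, solves the equation with the constant force $\norm f_\infty$. It therefore dominates $V$, and $V(s)\leq Cs^{-\theta}$.
\end{proof}

The next lemma localizes this bound by a standard point selection argument; compare \cite{PQS}.

\begin{lemma}\label{local}
Assume {\bf(A3)}. The locally bounded solutions of \eqref{e1} with $\sup_t\norm{u(t)}_{L^p(\Omega)}\leq\mu$ are uniformly bounded on each compact subset of $\Omega\times(0,T)$.
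\end{lemma}
\begin{proof}
Such solutions are smooth in $\Omega\times(0,T)$. Let $Z\subset\Omega\times(0,T)$ be a closed space-time ball of radius at most $1$, and let $\delta$ denote the distance to $\partial Z$. Fix $N\geq2$ with $\theta(q-1+1/N)<1$. Let $\delta^N|u|$ attain its maximum over $Z$ at $(x_0,t_0)$, and put
\[
M=|u(x_0,t_0)|,\qquad r=\tfrac14\delta(x_0,t_0).
\]
It suffices to bound $Mr^N$. We may therefore assume $Mr^N\geq1$, and we shall bound $M$. Replacing $u$ by $-u$, $F$ by $-F(-\,\cdot)$ and $f$ by $-f$ if necessary, assume $u(x_0,t_0)=M$.

Write $\mathcal B_r$ for the ball of radius $r$ about $x_0$, and set $\ell=M^{1-q}$. Then $|u|\leq2^NM$ on $\mathcal B_r\times[t_0-r,t_0]$, and $r/\ell\geq M^{1/2}\ge1$. On the unit cylinder, the function $M^{-1}u(x_0+\ell x,t_0+\ell^2t)$ is bounded and solves a heat equation with bounded drift and force. Interior H\"older estimates \cite{LSU} give a constant $c\leq1/2$ such that
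\begin{equation}\label{big}
u(\cdot,t_0)\geq M/2\quad\text{on }\mathcal B_{c\ell}.
\end{equation}

Let $s=\kappa r\ell$, with $\kappa\leq1$ to be chosen. Let $V$ be as in Lemma \ref{smooth} with $\mathcal B=\mathcal B_r$, started at time $t_0-s$ from $u_+\chi_{\mathcal B_r}$. Then $0\leq V\leq CM$, so $|F(u)-F(V)|\leq C\ell^{-1}|u-V|$ in $\mathcal B_r$. Take a standard cutoff $\zeta$, supported in $\mathcal B_r$ and equal to $1$ on $\mathcal B_{r/2}$, and set
\[
P(t)=\int(u-V)_+\,\zeta\,\exp\Big(-\sqrt{1+|x-x_0|^2/\ell^2}\Big)dx .
\]
We have $P(t_0-s)=0$. By \eqref{kato},
\[
P'\leq C_*\ell^{-2}\big(P+Me^{-r/(2\ell)}\big),
\]
with $C_*\geq1$ independent of $\kappa$. The choice $\kappa=1/(4C_*)$ gives $P(t_0)\leq Me^{-r/(4\ell)}$.

Now average $u\leq(u-V)_++(V-Cs^{-\theta})_++Cs^{-\theta}$ over $\mathcal B_{c\ell}$ at time $t_0$. Using \eqref{big}, Lemma \ref{smooth} and $s\leq\ell$, we obtain
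\[
M\leq CM\ell^{-d}e^{-r/(4\ell)}+C+Cs^{-\theta}\leq C+CM^{\theta(q-1+1/N)} .
\]
The last exponent is less than $1$, so $M\leq C$.
\end{proof}

\begin{theorem}\label{rigid}
Assume {\bf(A3)}.
\begin{itemize}
\item[(i)] If locally bounded solutions of \eqref{e1} converge to $g$ in $C([0,T];L^p(\Omega))$, then $g$ is a smooth solution of \eqref{e1} in $\Omega\times(0,T)$.
\item[(ii)] If a locally bounded solution on $\Omega\times(0,\infty)$ converges to $u^*$ in $L^p(\Omega)$ as $t\to\infty$, then $u^*$ is smooth in $\Omega$ and $-\nu\Delta u^*+\dv F(u^*)=f$.
\end{itemize}
Consequently, for $\nu>0$, smooth solutions of \eqref{e1} are dense in $C([0,T];L^1(\Omega))$ if and only if $(d-1)(q-1)\geq2$.
\end{theorem}
\begin{proof}
By Lemma \ref{local}, the sequence in (i) is locally uniformly bounded. We may thus pass to the limit in $F(u)$. The limit is a locally bounded weak solution, and hence it is smooth. For (ii), apply the same argument to the translates $u(\cdot,j+\cdot)$ on $[0,1]$. The last assertion follows from (i) with $p=1$ and from Theorem \ref{track}.
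\end{proof}

\begin{remark}
Part (ii) applies to every boundary control law that produces locally bounded solutions. For the 2D Burgers' equation it shows that the restriction to steady targets in \cite{KP} is necessary, even for convergence in $L^1$. For the 3D Burgers' equation it shows that Theorem \ref{stab} fails in $L^p$ for every $p>1$.
\end{remark}

\end{document}
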